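\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mean}[1]{\langle #1\rangle}

\title{Blind Multi-Band Sampling with Logarithmically Many Converters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A signal with $N$ bands of width at most $B$, at unknown locations in $[0,W]$, can be reconstructed from point-wise samples at the minimal rate $2NB$. The known scheme uses $2N$ uniform samplers, each of them a separate analog-to-digital converter. We ask how many converters are needed when their rates may differ. For signals that occupy at most a quarter of the spectrum, we show that $2N$ is optimal at exactly the minimal rate. Slightly above that rate the number drops exponentially. For any fixed occupation and any $\epsilon>0$, a bank of $O(\log N)$ converters with total rate $(2+\epsilon)NB$ determines every signal in the class. This order is optimal, since $\log_2 (2N)$ converters cannot go below the Nyquist rate at all. We also determine the excess rate required by $p$ converters, up to powers of $\log p$. For arbitrarily small occupation, a deterministic construction reaches the rate $(2+\epsilon)NB$ with a number of converters that is quasi-polynomial in $\log(W/B)$, whatever the number of bands.
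\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} classical sampling theorem acquires a signal with spectrum in $[0,W]$ by a single analog-to-digital converter, which runs at the Nyquist rate $W$. If the spectrum consists of $N$ bands of width $B$, then far fewer samples suffice. The known point-wise schemes obtain this saving by using many converters in parallel. This paper is about the least number of converters that makes the saving possible.

Landau \cite{Landau} showed that stable sampling requires a rate of $NB$ even when the bands are known. Multi-coset sampling \cite{FB,VB} approaches this rate with several shifted copies of one uniform sampler. Mishali and Eldar \cite{ME} proved that the minimal rate is $2NB$ when the band locations are unknown, that $2N$ cosets give uniqueness at this rate, and that the reconstruction reduces to finite dimensional problems. They noted that every coset takes its own converter, and they experimented with higher rates in order to use fewer of them.

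Later work has attacked the hardware cost in two ways. One is to place analog mixers and filters before the converters \cite{MWC,XW}, which leaves the point-wise model. The other is to let the converters run at different rates. Rosenthal \emph{et al.} \cite{RLH} and Fleyer \emph{et al.} \cite{FLHR} proposed such multi-rate banks and reported good simulation results with three channels; see also \cite{ZWT}. These works are the closest to ours, but they give no guarantee that covers every signal. For discrete tones, a few rates suffice when the frequencies are random \cite{FFAST}, whereas the worst-case guarantees of \cite{Xia,Iwen} use a number of rates that grows at least linearly with the number of tones. To our knowledge, no bank of $o(N)$ converters was known to determine all $N$-band signals at a rate close to $2NB$.

We first prove lower bounds. A bank of at most $\log_2(2N)$ converters must run at the full Nyquist rate. If the occupation $\Omega=NB/W$ is at most $1/4$, then a bank of rate exactly $2NB$ needs all the $2N$ converters of \cite{ME}.

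Our main result is that the logarithmic bound gives the true order at all rates in between. For fixed $\Omega$ and $\epsilon>0$, a total rate of $(2+\epsilon)NB$ is achieved by $O(\log N)$ converters, with no exceptional signals. More precisely, for small fixed $\Omega$ the best rate of $p$ converters exceeds $2NB$ by a fraction $(\log N)/p$, up to powers of $\log p$. The constants in this result grow as $\Omega$ decreases. We therefore give a second construction, which uses $\exp(O((\log\log (W/B))^3))$ converters for all values of $N$, $B$ and $W$.

Both constructions rest on a combinatorial criterion. Let each converter delete the lowest frequency from each of its aliasing classes. If the converters, taken in some order, delete the whole support, then suitable time offsets make the bank injective on that support. The order may depend on the support, while the bank does not. Treating one lattice at a time is reminiscent of the known-spectrum recursion of Behmard and Faridani \cite{BF}. To verify the criterion for all supports at once, we use the large sieve \cite{MV}, the counting argument of Gallagher's larger sieve \cite{Gal}, and a concentration argument in the style of Alon and Roichman \cite{AR}. The second construction adapts the designs and the hybrid argument of Nisan and Wigderson \cite{NW}, Trevisan \cite{Tre} and Raz \emph{et al.} \cite{RRV}, and the idea of repeated condensing \cite{RSW}.

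Section~\ref{SecPre} states the problem and Section~\ref{SecLow} proves the lower bounds. The deletion criterion is derived in Section~\ref{SecPeel}. The two constructions appear in Sections~\ref{SecLog} and~\ref{SecAny}.

\section{Preliminaries and Problem Formulation}\label{SecPre}

\subsection{Notation}

We write $e(\theta)=\exp(j2\pi\theta)$, and $X$ for the Fourier transform of $x$. Lebesgue measure is denoted by $\lambda$, and $\T\bmod f$ is the image of $\T$ in $[0,f)$. The matrix $\A_S$ consists of the columns of $\A$ indexed by $S$. Logarithms are natural unless a base is shown. The letters $C,c$ denote positive absolute constants whose values may change between occurrences.

Three standard facts are used. By Chebyshev's estimate, $[m,2m]$ contains at least $cm/\log m$ primes for $m\ge2$. The large sieve \cite{MV} states that if the points $\theta_i$ are $1/L$-separated modulo $1$, then
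\begin{equation}\label{LS}
\sum_i|\hat U(\theta_i)|^2\le 2L|U|,\qquad \hat U(\theta)=\sum_{l\in U}e(l\theta),
\end{equation}
for every $U\subseteq\{0,\dots,L-1\}$. Finally, the Chernoff bound for independent variables $Y_i\in[0,Y]$ gives
\begin{equation}\label{Chern}
\Pr\Big\{\sum_i Y_i>\tfrac{33}{32}\,\E\sum_i Y_i+32Yv\Big\}\le \exp(-v),\qquad v>0.
\end{equation}

\subsection{Multi-band signals}

As in \cite{ME}, the class $\M$ consists of the complex finite-energy signals whose spectrum lies in a union of at most $N$ subintervals of $[0,W]$, each of length at most $B$. We assume that $\Omega=NB/W<1/2$, since otherwise the Nyquist rate is already minimal \cite{ME}. A union of at most $2N$ such intervals is called \emph{admissible}. Endpoints play no role, so intervals may be taken half-open. The differences of two signals from $\M$ are exactly the signals whose spectrum lies in an admissible set.

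\subsection{Problem formulation}

A \emph{bank} of $p$ converters is given by rates $f_i>0$ and offsets $\tau_i\in\mathbb{R}$. Converter $i$ outputs $x(\tau_i+n/f_i)$, $n\in\mathbb{Z}$, and the \emph{total rate} is $R=\sum_i f_i$. Multi-coset sampling is a case in which all the $f_i$ are equal. Following \cite{ME}, the bank is \emph{blind} if there are $\alpha>0$ and $\beta<\infty$ such that
\begin{equation}\label{Stab}
\alpha\|x-x'\|^2\le\sum_{i=1}^p\sum_{n\in\mathbb{Z}}|(x-x')(\tau_i+n/f_i)|^2\le\beta\|x-x'\|^2,\qquad\forall x,x'\in\M.
\end{equation}
Every blind bank has $R\ge 2NB$. We wish to know which pairs $(p,R)$ are achieved by blind banks.

\section{Minimal Number of Converters}\label{SecLow}

Landau's theorem \cite{Landau} states that a stable sampling set for the signals with spectrum in $\T$ has lower density at least $\lambda(\T)$. For a bank it can be refined, because a converter is useful only on the part of its baseband that the aliased spectrum covers. The proof is in Appendix~\ref{AppHall}.

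\begin{lemma}\label{Hall}
A blind bank satisfies $\lambda(\T)\le\sum_i\lambda(\T\bmod f_i)$ for every admissible $\T$.
\end{lemma}

\begin{theorem}[Lower bounds]\label{ThLow}
Consider a blind bank of $p$ converters with total rate $R$.
\begin{enumerate}
\item If $2^p\le 2N$, then $R\ge W$.
\item If $\Omega\le1/4$ and $R=2NB$, then $p\ge 2N$.
\item If $R\le 4NB$, then $p\ge\min\{N,\log_4\frac1{2\Omega}\}$.
\item If $\Omega\le 1/64$ and $p\le N/8$, then
\[
\frac{R}{2NB}-1\ge\frac18\min\Big\{1,\frac{\log N}{p\log(17p/\Omega)}\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
1) Suppose that $R<W$, and let $g\ne0$ have spectrum in $[0,\min\{B,W-R\}]$. The non-zero signal $g(t)\prod_i\big(e(f_i(t-\tau_i))-1\big)$ vanishes at every sampling point. Its spectrum lies in $2^p\le2N$ subintervals of $[0,W]$ of length at most $B$. This contradicts (\ref{Stab}).

2) If $p<2N$, then some rate, say $f_1$, exceeds $B$. Let $h=\lceil f_1/B\rceil-1$, so that $hB<f_1\le 2hB$. Let $\T$ be the union of the first $2N$ intervals of the form $af_1+[bB,(b+1)B)$, with integers $a\ge0$ and $0\le b<h$. Then $\T\subseteq[0,4NB]$ is admissible, $\lambda(\T)=2NB$, and $\lambda(\T\bmod f_1)<f_1$. Lemma~\ref{Hall} gives $R>2NB$.

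3) Suppose that $4^p\le1/(2\Omega)$. Then $[0,W]$ contains $2N4^p$ disjoint intervals of length $B$. Classify them by the quarter of $[0,f_i)$ that contains the left endpoint modulo $f_i$, for each $i$. Some class has $2N$ members. Lemma~\ref{Hall} for their union gives $2NB\le\sum_i(f_i/4+B)\le NB+pB$.

4) We may assume that $R\le4NB$. Put
\[
D=\lceil16p/\Omega\rceil,\qquad \mu=1+\Big\lfloor\frac{\log(N/(8p))}{\log D}\Big\rfloor .
\]
Since $\mu\ge1$ and $\mu\ge\log N/\log D-1$, we have $\mu\ge\log N/(2\log D)$. The converters with $f_i\ge R/(2p)$ carry at least half of the total rate. Let $I$ consist of $\mu$ of them, or of all of them if there are fewer. Then $\sum_{i\in I}f_i\ge\frac R2\min\{1,\mu/p\}$, and $NB/p\le f_i\le W$ for $i\in I$.

Let $f_*$ be the least rate in $I$. Dirichlet's theorem on simultaneous approximation gives an integer $1\le a\le D^{\mu-1}\le N/(8p)$ such that, for $\theta=a/f_*$, every $\theta f_i$ with $i\in I$ is within $1/D$ of an integer. Note that $\theta W\ge\theta f_i\ge1$ and $\theta\le1/(8B)$. The set
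\[
\{\nu\in[0,W]:\ \theta\nu\bmod 1\in[0,1/8]\}
\]
contains at least $\theta W/2$ disjoint intervals of length $1/(8\theta)$. Each of them contains at least $1/(16\theta B)$ disjoint intervals of length $B$. As $W/(32B)\ge2N$, the set contains an admissible $\T$ of measure $2NB$.

Let $i\in I$. Reducing $\nu\in\T$ modulo $f_i$ subtracts at most $p/\Omega$ copies of $f_i$, which moves $\theta\nu$ by at most $1/16$ modulo $1$. So $\theta\cdot(\T\bmod f_i)$ lies in an arc of length $1/4$ modulo $1$, and $\lambda(\T\bmod f_i)\le\lceil\theta f_i\rceil/(4\theta)\le f_i/2$. By Lemma~\ref{Hall}, $2NB\le R-\frac R4\min\{1,\mu/p\}$, which implies the claim.
\end{IEEEproof}

The first part is exact for $\Omega\le1/4$. Let $p$ be the integer with $2N<2^p\le4N$, and take $f_i=W/2^i$ and $\tau_i=2^{i-1}/W$. This bank collects the Nyquist samples whose index is not divisible by $2^p$. They form a multi-coset pattern of $2^p-1\ge 2N$ consecutive cosets with period $2^p\le W/B$, which is blind by \cite[Theorem 3]{ME}. Its rate, however, is $(1-2^{-p})W$. The next sections bring the rate down to nearly $2NB$.

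\section{Universal Multi-Rate Sampling}\label{SecPeel}

\subsection{Multi-rate sampling}

Suppose that $f_i=m_i\Delta$ for positive integers $m_i$, called the \emph{moduli}, and let $L$ be an integer with $L\Delta\ge W$. For $\nu\in[0,\Delta)$ define $\mathbf{x}_l(\nu)=X(\nu+l\Delta)$, $0\le l<L$. Put $z_i=e(f_i\tau_i)$. Folding the Fourier integral modulo $f_i$ gives
\[
x(\tau_i+n/f_i)=\int_0^{f_i}e\big(\nu(\tau_i+n/f_i)\big)\sum_{a\ge0}z_i^aX(\nu+af_i)\,d\nu .
\]
The samples are therefore equivalent to $\mathbf{y}(\nu)=\A\mathbf{x}(\nu)$, $\nu\in[0,\Delta)$. Here $\A$ has a row for each pair $(i,r)$ with $0\le r<m_i$, and
\[
\A_{(i,r),l}=\begin{cases}z_i^{\lfloor l/m_i\rfloor},& l\equiv r \pmod{m_i},\\ 0,&\text{otherwise.}\end{cases}
\]
With all $z_i=1$ this is, up to row scaling, the matrix of \cite{FLHR}. By Parseval's identity,
\begin{equation}\label{Pars}
\sum_{i,n}|x(\tau_i+n/f_i)|^2=\sum_{i,r}f_i\int_0^\Delta|\mathbf{y}_{(i,r)}(\nu)|^2d\nu .
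\end{equation}
We always choose distinct primes $\pi_1,\dots,\pi_p>L$ and set
\begin{equation}\label{Off}
\tau_i=\frac1{\pi_if_i},\qquad\text{so that } z_i=e(1/\pi_i).
\end{equation}

\subsection{A condition for universality}

For $\T\subseteq[0,\infty)$ and $f>0$, let
\[
P_f\T=\{\nu\in\T:\ \nu-af\in\T\text{ for some integer }a\ge1\}.
\]
The operation $P_f$ deletes the least element of $\T$ in each class modulo $f$. It is monotone: $\T\subseteq\T'$ implies $P_f\T\subseteq P_f\T'$. A list of numbers, possibly with repetitions, \emph{clears} $\T$ if applying the corresponding operations in some order, each entry at most once, leaves the empty set.

\begin{proposition}\label{Peel}
Let the offsets be given by (\ref{Off}). If the moduli clear $S\subseteq\{0,\dots,L-1\}$, then $\A_S$ has full column rank. If the rates clear every admissible set, then the bank is blind.
\end{proposition}

\begin{IEEEproof}
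Relabel the converters so that $S_0=S$, $S_i=P_{m_i}S_{i-1}$ and $S_q=\emptyset$. Keep the rows $(i,r)$ with $i\le q$ and $r\in S_{i-1}\bmod m_i$. Converter $i$ contributes $|S_{i-1}|-|S_i|$ rows, so we obtain a square submatrix of $\A_S$. Regard its determinant as an integer polynomial in $z_1,\dots,z_q$.

We show by induction on $q$ that this polynomial is non-zero. The case $q=0$ is trivial. Expand the determinant along the rows of the first converter. These rows have disjoint supports, so a non-zero term selects one element from each class of $S$ modulo $m_1$. The lowest power of $z_1$ arises from just one selection, which takes the least element of every class. Up to sign, its coefficient is the corresponding determinant for $S_1$ and the converters $2,\dots,q$, and that determinant is non-zero by induction.

The degree in $z_i$ is at most $m_i\lfloor(L-1)/m_i\rfloor\le\pi_i-2$. The numbers $\prod_ie(a_i/\pi_i)$ with $0\le a_i\le\pi_i-2$ form a basis of a cyclotomic field over $\mathbb{Q}$. Hence the determinant does not vanish at (\ref{Off}).

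If the rates clear $\T$, then the moduli clear $\{l:\nu+l\Delta\in\T\}$ for every $\nu\in[0,\Delta)$. There are finitely many cleared index sets $S$, so the least singular values of the matrices $\A_S$ have a positive lower bound. Now (\ref{Stab}) follows from (\ref{Pars}).
\end{IEEEproof}

The same proof shows that almost every choice of the offsets works.

\subsection{Reconstruction}

Both constructions below have a further property. There is a family of index sets such that the set $S=\{l:\|\mathbf{x}_l\|\ne0\}$ of each $x\in\M$ lies in a member of the family, and the union of any two members is cleared. One use of the continuous-to-finite block of \cite{ME} then recovers every $x\in\M$.

To see this, factor $\int\mathbf{y}\mathbf{y}^Hd\nu=\mathbf{V}\mathbf{V}^H$. The matrix $\A$ maps the range of $\int\mathbf{x}\mathbf{x}^Hd\nu$ bijectively onto the range of $\mathbf{V}$. So $\mathbf{V}=\A\mathbf{U}$ has a solution whose non-zero rows are exactly $S$. By Proposition~\ref{Peel}, no other solution is supported on a member of the family. Once $S$ is found, the non-zero entries of $\mathbf{x}(\nu)$ are given by $\A_S^\dagger\mathbf{y}(\nu)$.

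\section{Logarithmically Many Converters}\label{SecLog}

\begin{theorem}[Logarithmic banks]\label{ThLog}
For every $0<\delta\le1/2$ there is a blind bank with
\[
R\le 2NB+\delta W,\qquad p\le \frac C\delta\,\log^2\Big(\frac1\delta\Big)\log\Big(\frac N\delta\Big).
\]
\end{theorem}

The bank has two parts. The first halves the support repeatedly and wastes almost no rate. The second clears what remains, at a small total rate. In this section all sets are subsets of $\{0,\dots,L-1\}$, and $L$ is at least a sufficiently large absolute integer constant $L_0$.

\subsection{Halving the support}

\begin{lemma}\label{Halve}
Let $0<s\le L$ and $L^{4/5}\le\omega\le L$. There are at most $CL(\log L)/\omega$ moduli, with sum at most $s+2\omega$, that reduce every set of size at most $2s$ to a set of size at most $s$.
\end{lemma}

\begin{IEEEproof}
Let $m,q$ be positive integers with $\sqrt L\le m\le L/2$ and $qm\le3L$. Draw $m_1,\dots,m_q$ independently and uniformly from the primes in $[m,2m]$. The fractions $a/\ell$, with $\ell$ such a prime and $0<a<\ell$, are $1/(4m^2)$-separated. An arc $[b/L,(b+1)/L)$ thus contains at most $5m^2/L$ of them, and at most one for each $\ell$. The number of points $a/m_i$, $0<a<m_i$, in the arc is therefore a sum of independent indicators, with mean at most
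\[
q\cdot\frac{5m^2}{L}\cdot\frac{\log m}{cm}\le C\log L .
\]
By (\ref{Chern}), we can fix the primes so that each of the $L$ arcs contains at most $C\log L$ points, counted with multiplicity. The points then split into $C\log L$ families, each $1/L$-separated. By (\ref{LS}), there is an absolute $C_1\ge2$ such that every non-empty $U$ satisfies
\begin{equation}\label{Chi}
\sum_i\chi_i\le\frac{C_1L\log L}{|U|},\qquad\text{where }\chi_i=\frac1{|U|^2}\sum_{a=1}^{m_i-1}|\hat U(a/m_i)|^2 .
\end{equation}
The squared sizes of the classes of $U$ modulo $m_i$ add up to $|U|^2(1+\chi_i)/m_i$. The Cauchy--Schwarz inequality thus gives $|U\bmod m_i|\ge m_i/(1+\chi_i)$.

Now take
\[
m=\Big\lfloor\frac{\omega(s+\omega)}{2C_1L\log L}\Big\rfloor,\qquad q=\Big\lceil\frac{s+\omega}m\Big\rceil .
\]
These values meet the conditions above, and they satisfy $2m\le\omega$ and $q\le CL(\log L)/\omega$. Keep the shortest initial segment of the primes whose sum $\Sigma$ is at least $s+\omega$. Then $\Sigma\le s+2\omega$, and (\ref{Chi}) gives $\sum_im_i\chi_i\le\omega\Sigma/|U|$. A second use of Cauchy--Schwarz yields
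\begin{equation}\label{Cover}
\sum_i|U\bmod m_i|\ge\frac{\Sigma^2}{\sum_im_i(1+\chi_i)}\ge\frac{s+\omega}{1+\omega/|U|}.
\end{equation}

Apply the retained moduli to a set $S$ with $|S|\le2s$, and let $U$ be the result. Every intermediate set contains $U$, so step $i$ deletes at least $|U\bmod m_i|$ elements. If $|U|>s$, then by (\ref{Cover}) more than $s$ elements were deleted. This contradicts $|S|\le2s$.
\end{IEEEproof}

\subsection{Clearing a sparse support}

Halving all the way to the empty set would take about $\log L$ applications of Lemma~\ref{Halve}, which is too many. The next lemma avoids this by using the fact that deletion proceeds from low frequencies to high ones.

\begin{lemma}\label{Clear}
Let $H\ge2$ be an integer with $H^4\le L$. There are at most $CH\log L$ moduli, with sum at most $CL/H$, that clear every set of size at most $L/H^2$.
\end{lemma}

\begin{IEEEproof}
Let $q$ be the least even integer with $q\ge2^{12}H\log L$. Put $m=\lceil2^{11}L/(Hq)\rceil$ and $G=5Hm$. As $L$ is large, $m\ge32H$ and $G\le L$. Draw $m_1,\dots,m_q$ independently and uniformly from $\{m,\dots,2m-1\}$. Their sum is at most $CL/H$.

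Call a set $U$ \emph{small} if its diameter is less than $Hm$ and $|U|\le m/(32H)$. Let $\sigma_i(U)$ count the pairs $l<l'$ in $U$ that are congruent modulo $m_i$. We first show that the moduli can be fixed so that
\begin{equation}\label{Coll}
\sum_{i=1}^q\sigma_i(U)\le\frac q8|U|\qquad\text{for every small }U.
\end{equation}
The Fej\'er kernel $F(\theta)=\sum_{|a|<2H}(1-\frac{|a|}{2H})e(a\theta)$ takes values in $[0,2H]$. For small $U$,
\[
\Theta_i(U):=\frac1G\sum_{b=0}^{G-1}|\hat U(b/G)|^2F(m_ib/G)
=\sum_{|a|<2H}\Big(1-\frac{|a|}{2H}\Big)\big|\{(l,l')\in U^2:l'-l=am_i\}\big|,
\]
because $|l'-l-am_i|<G$. Only terms with $|a|<H$ contribute, and so
\[
|U|+\sigma_i(U)\le \Theta_i(U)\le|U|+2\sigma_i(U).
\]
A positive integer below $Hm$ has at most $H$ divisors in $[m,2m)$. Hence $\E\Theta_i(U)\le|U|+|U|^2H/m\le\frac{33}{32}|U|$. By (\ref{Chern}) with $v=2\log L$, we can fix the moduli so that, for all $b$,
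\[
\sum_iF(m_ib/G)\le\tfrac{33}{32}\,\E\sum_iF(m_ib/G)+\frac q{32}.
\]
Multiplying by $|\hat U(b/G)|^2/G$ and summing over $b$ gives
\[
\sum_i\Theta_i(U)\le\Big(\big(\tfrac{33}{32}\big)^2+\tfrac1{32}\Big)q|U|\le\tfrac98q|U| .
\]
This proves (\ref{Coll}).

Let $|S|\le L/H^2$. Going from left to right, cut $S$ into consecutive maximal small blocks $U_1,\dots,U_t$. Each block other than the last either has at least $m/(64H)$ elements, or starts at least $Hm$ before the next block starts. Therefore $t\le1+65L/(Hm)\le q/8$. Give the elements of $U_b$ the weight $4^{-b}$, and let $\Phi(S')$ be the total weight of $S'\subseteq S$.

Suppose that the current set is $S'$ and that at least $q/2$ moduli are unused. Subsets of small sets are small. So by (\ref{Coll}), some unused modulus satisfies
\[
\sum_b4^{-b}\sigma_i(S'\cap U_b)\le\Phi(S')/4 .
\]
Each element of $P_{m_i}S'$ has an immediate predecessor in its class in $S'$, and distinct elements have distinct predecessors. The elements whose predecessor is in the same block weigh at most $\Phi(S')/4$ in total, by the choice of $i$. Every other element weighs at most a quarter as much as its predecessor. Thus $\Phi(P_{m_i}S')\le\Phi(S')/2$. After $q/2$ steps the weight is at most $L2^{-q/2}<4^{-t}$, so the set is empty.
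\end{IEEEproof}

\subsection{The trade-off between rate and converters}

\begin{IEEEproof}[Proof of Theorem~\ref{ThLog}]
Let $H=\lceil1/\delta\rceil$, $J=\lceil2\log_2H\rceil$, $L=L_0NH^{15}$ and $\Delta=W/L$. An admissible set meets at most $k=\min\{L,2\Omega L+4N\}$ of the slices $[l\Delta,(l+1)\Delta)$. Apply Lemma~\ref{Halve} with $\omega=L/(HJ)\ge L^{4/5}$ and with $s=k/2,k/4,\dots,k/2^J$. Since $k/2^J\le L/H^2$, the moduli of Lemma~\ref{Clear} clear the remainder. The combined list clears every set of size at most $k$. It has at most $CHJ^2\log L$ entries, and its sum is at most
\[
k+2J\omega+CL/H\le 2\Omega L+C\delta L .
\]
Proposition~\ref{Peel} gives a blind bank with $R\le2NB+C\delta W$. Replacing $\delta$ by $\delta/C$ completes the proof.
\end{IEEEproof}

The proof uses only the total width of the bands. The same bank therefore handles $N$ bands of any widths that add up to at most $\Omega W$.

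\begin{corollary}\label{Cor}
Fix $\Omega<1/2$ and $2\Omega<\rho<1$. The least number of converters in a blind bank with $R\le\rho W$ is of order $\log N$ as $N\to\infty$. If $\Omega\le1/64$ and $\log_2N\le p\le N/8$, then the infimum $R^*(p)$ of the rates of blind banks with at most $p$ converters satisfies
\[
c_\Omega\frac{\log N}{p\log p}\le\frac{R^*(p)}{2NB}-1\le C_\Omega\frac{\log N\,\log^2p}{p},
\]
with positive constants that depend only on $\Omega$.
\end{corollary}

\begin{IEEEproof}
The lower bounds are parts 1 and 4 of Theorem~\ref{ThLow}. The upper bounds follow from Theorem~\ref{ThLog}, with $\delta=\min\{1/2,\rho-2\Omega\}$ and $\delta=C\log N\log^2p/p$ respectively. If the latter value exceeds $1/2$, use one converter at the Nyquist rate.
\end{IEEEproof}

\section{Arbitrary Occupation}\label{SecAny}

To reach the rate $(2+\epsilon)NB$, Theorem~\ref{ThLog} must be used with $\delta=\epsilon\Omega$, which is costly for very sparse spectra. The next theorem has no such factor.

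\begin{theorem}[Arbitrary occupation]\label{ThAny}
For every $0<\epsilon\le1/2$ there is a blind bank with
\[
R\le(2+\epsilon)NB,\qquad p\le\exp\Big(C\log^3\Big(\frac1\epsilon\log\frac{4W}{B}\Big)\Big).
\]
\end{theorem}

\subsection{Rates that spread every spectrum evenly}

Write $\mean{\phi}$ for the mean of a periodic function over a period. Let $V\subseteq[0,n)$ be a union of $u$ distinct intervals $[l,l+1)$, $l\in\mathbb{Z}$. Its \emph{aliasing profile} at rate $f$ is
\begin{equation}\label{Prof}
r_f(y)=\frac fu\,\big|\{a\in\mathbb{Z}:y+af\in V\}\big| .
\end{equation}
This function has period $f$ and mean $1$. The following proposition says that one short list of rates makes the profile nearly constant, on average over the list, for every $V$. It is proved in Appendix~\ref{AppFlat}.

\begin{proposition}\label{Flat}
Let $n\ge4$ be an integer, let $0<\eta\le1/2$, and put $\Gamma=\exp(C\log^3(\eta^{-1}\log n))$. There is an integer $q\in[1/\eta,\Gamma]$ with the following property. For each integer $4\le u\le n$ there are rationals $f_1,\dots,f_q\ge u/\Gamma$ such that every $V$ as above satisfies
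\[
\frac1q\sum_{i=1}^q\mean{|r_{f_i}-1|}\le\eta .
\]
\end{proposition}

\subsection{Construction of the bank}

\begin{IEEEproof}[Proof of Theorem~\ref{ThAny}]
It suffices to obtain $R\le(2+C\epsilon)NB$ for $\epsilon\le1/6$. Let $w=\lceil1/\epsilon\rceil$, and choose the unit of frequency so that $B=w^2$. Put $n=w\lceil W/w\rceil$, and divide $[0,n)$ into \emph{cells} $[wl,wl+w)$. An admissible set is covered by at most $k_0=\min\{2N(w+1),n/w\}$ cells. Let $q,\Gamma$ be given by Proposition~\ref{Flat} for $\eta=\epsilon^2/(2w+3)$.

Let $4q/\epsilon\le k\le k_0$. We construct a \emph{stage}, of total rate at most $(w+2)k$, that reduces every union of at most $k$ cells to a subset of at most $3\epsilon k$ cells. Take the list of Proposition~\ref{Flat} for $u=\lfloor k/q\rfloor$. For each entry $f$, the stage has a group of $t_f=\lfloor(w+2)u/f\rfloor$ converters of rate $f$. It thus has the stated total rate, and at most $(w+2)\Gamma^2$ converters.

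Let $U$ be the union of the $u$ lowest cells of the current set, and let $V$ consist of the first unit interval of each of these cells. If $y+af$ lies in a cell, then the first unit interval of that cell lies in $[y+af-w,y+af+1]$. Hence
\begin{equation}\label{Mult}
\big|\{a:y+af\in U\}\big|\le\frac uf\int_{y-w}^{y+1}r_f .
\end{equation}
Call a cell $[wl,wl+w)$ of $U$ \emph{good} for $f$ if $\int_{wl-w}^{wl+w+1}|r_f-1|\le1$, and \emph{bad} otherwise. For $y$ in a good cell, the count in (\ref{Mult}) is at most $t_f$. The group of rate $f$ deletes the $t_f$ lowest points of every class, and $U$ is the lowest part of the current set. So the group deletes all the good cells.

If $y$ lies in the first unit interval of a bad cell, then $\Psi(y):=\int_{y-w-1}^{y+w+1}|r_f-1|>1$. The fraction of bad cells is therefore at most
\[
\mean{r_f\mathbf{1}_{\Psi>1}}\le\mean{\Psi}+\mean{|r_f-1|}=(2w+3)\mean{|r_f-1|}.
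\]
The average of this bound over the list is at most $\epsilon^2$. So fewer than $\epsilon q$ groups have more than $\epsilon u$ bad cells. As long as $u$ cells remain and $\epsilon q$ groups are unused, some unused group thus deletes at least $(1-\epsilon)u$ whole cells. By monotonicity, we may treat all the other cells as intact. When the process stops, the number of remaining cells is at most
\[
\max\{u,\ k-(1-\epsilon)^2qu\}\le\max\{k/q,\ 2\epsilon k+q\}\le3\epsilon k .
\]

Use one stage for each of $k=k_0,3\epsilon k_0,(3\epsilon)^2k_0,\dots$, as long as $k\ge4q/\epsilon$. There are at most $\log_2n$ stages. For the first value $k<4q/\epsilon$, add $\lfloor k\rfloor$ converters of rate $w$, each of which deletes the lowest remaining cell. The resulting rates clear every union of $k_0$ cells, and
\[
R\le\frac{(w+2)k_0}{1-3\epsilon}\le 2NB\,\frac{(w+1)(w+2)}{w^2(1-3\epsilon)}\le(2+C\epsilon)NB .
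\]
The number of converters is at most $(w+2)\Gamma^2\log_2n+4\Gamma/\epsilon$. Since $n\le2w^2W/B$, this is within the stated bound. All the rates are rational, so Proposition~\ref{Peel} applies with any $\Delta$ that divides them and $w$.
\end{IEEEproof}

\subsection{Comparison}

Table~\ref{Tab} collects the results for $\Omega\le1/4$ and fixed $0<\epsilon\le1/2$. The last lower bound combines parts 1 and 3 of Theorem~\ref{ThLow}. It shows that some dependence on $W/B$ in Theorem~\ref{ThAny} is unavoidable.

\begin{table}[h]
\centering
\caption{Number of converters in a blind bank}\label{Tab}
\begin{tabular}{|l|c|c|}\hline
Total rate & Necessary & Sufficient\\ \hline
Below $W$ & $\lfloor\log_2N\rfloor+2$ & $\lfloor\log_2N\rfloor+2$\\
Exactly $2NB$ & $2N$ & $2N$ \cite{ME}\\
$(2+\epsilon)NB$, fixed $\Omega$ & $\log_2(2N)$ & $O(\log N)$\\
$(2+\epsilon)NB$, any $\Omega$ & $c\min\{N,\log(W/B)\}$ & $\exp(O((\log\log(W/B))^3))$\\ \hline
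\end{tabular}
\end{table}

\section{Conclusions}

Blind point-wise sampling needs two converters per band at the minimal rate, but not at nearby rates. For fixed occupation, an order of $\log N$ converters is necessary for any saving over the Nyquist rate, and it is sufficient for almost the whole saving. For arbitrary occupation, a number that is quasi-polynomial in $\log(W/B)$ is sufficient. We do not know whether $O(\log(W/B))$ converters always suffice.

The results are asymptotic, and the constants in the proofs are large. Stability is proved in the sense of (\ref{Stab}), as in \cite{ME}, and we claim no useful bound on $\beta/\alpha$. Reconstruction reduces to one finite sparse recovery problem, for which we give no polynomial-time algorithm. Whether so few converters can also provide good conditioning and fast recovery remains open.

\appendices

\section{Proof of Lemma~\ref{Hall}}\label{AppHall}

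Let $x$ have spectrum in $\T$. The output of converter $i$ has the form $s[n]=\int_0^1\phi(\theta)e(n\theta)d\theta$, where $\phi$ is supported on the finite union of intervals $(\T\bmod f_i)/f_i$. Suppose that this union meets $k_i$ of the arcs $[l/L,(l+1)/L)$. Then $f_ik_i/L\to\lambda(\T\bmod f_i)$ as $L\to\infty$. For $0\le b<k_i$,
\[
s[Ln+b]=\int_0^{1/L}e\big((Ln+b)\theta\big)\sum_le(bl/L)\,\phi(\theta+l/L)\,d\theta,
\]
where $l$ runs over those $k_i$ arcs. The matrix $(e(bl/L))_{b,l}$ is an invertible Vandermonde matrix. By Parseval's identity, these $k_i$ subsequences carry at least a fixed positive fraction of the energy of $s$, independent of $x$. Keeping only them, for each $i$, leaves a stable sampling set for the spectrum $\T$, of density at most $\sum_if_ik_i/L$. Apply Landau's theorem and let $L\to\infty$.

\section{Proof of Proposition~\ref{Flat}}\label{AppFlat}

We generate a rate from a short random seed, and the list consists of the outcomes for all seeds. The rate is alternately multiplied and divided by small primes. Where the profile is large, multiplication barely raises it, while division lowers it by almost the full factor.

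\subsection{Properties of the profiles}

Let $\xi$ be uniform on $V$ and independent of the seed. Inside probabilities and expectations, profiles are evaluated at $\xi$, where they are positive. For an $f$-periodic $\phi\ge0$ we have $\E\phi(\xi)=\mean{r_f\phi}$. For a function whose period is an integer multiple of $g$, let $\Pi_g$ denote the average of its shifts by multiples of $g$. For a positive integer $a$ we have $r_g=\Pi_gr_{ag}$, and hence
\begin{equation}\label{F1}
r_{ag}\le a\,r_g\ \text{ everywhere},\qquad \E\frac{r_g}{r_{ag}}\le1 .
\end{equation}
If $a,a'$ are coprime, then $\Pi_g(r_{ag}r_{a'g})=r_g^2$ by the Chinese remainder theorem. With the convention $0/0=0$, this gives
\begin{equation}\label{F2}
\E\frac{r_{ag}\,r_{a'g}}{r_g\,r_{aa'g}}\le\Big\langle\frac{r_{ag}\,r_{a'g}}{r_g}\Big\rangle=1 .
\end{equation}
Since $V$ is a union of $u$ intervals, we also have $\mean{|r_f(\cdot+h)-r_f|}\le2|h|$.

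\begin{lemma}\label{Prime}
Let $\ell$ be uniform on a set of $M$ primes and independent of $\xi$. Let $F\ge1$, $G>0$ and $\gamma=2+\log_2(1+GM)$.
\begin{enumerate}
\item If the primes are at most $2Q$, then at every point of $V$,
\[
\E_\ell\frac{r_{F\ell}}{r_F}\le2Q\Big(\frac F{u\,r_F}+\frac{\log_2n}M\Big).
\]
\item If a real function $\phi$ has period $G$, $\mean{\phi^2}\le1$, and $\mean{|\phi(\cdot+h)-\phi|^2}\le2|h|$ for all $h$, then
\[
\E_\ell\big\langle(\Pi_{G/\ell}\phi-\mean\phi)^2\big\rangle\le(\gamma-1)/M .
\]
\item For $\kappa>0$, $\ \Pr\{r_G\ge4M\text{ and }r_{G/\ell}\ge\kappa r_G\}\le2\sqrt{\gamma/(\kappa M)}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
1) The count that defines $r_{F\ell}(y)$ retains those $a$ with $y+aF\in V$ that are divisible by $\ell$. One of them is $a=0$. Any other $a$ with $y+aF\in V$ has $0<|a|<n$, and so it has at most $\log_2n$ prime factors.

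2) Write $\phi(y)=\sum_{t\in\mathbb{Z}}\phi_te(ty/G)$. The operator $\Pi_{G/\ell}$ retains the terms with $\ell\mid t$. A term with $0<|t|<GM$ is retained with probability at most $(\gamma-2)/M$. For $|t|\ge GM$, the average of $|e(th/G)-1|^2$ over $h\in[0,1/M]$ is at least $1$. Averaging the hypothesis over these $h$ gives $\sum_{|t|\ge GM}|\phi_t|^2\le1/M$.

3) Let $\phi=\max\{\sqrt{r_G}-\sqrt M,0\}$. Then $\phi^2\le r_G$ and $|\phi(y)-\phi(y')|^2\le|r_G(y)-r_G(y')|$, so part 2 applies. Also $\mean\phi\le M^{-1/2}$, because $\phi\le r_G/\sqrt M$. Thus $\E_\ell\mean{(\Pi_{G/\ell}\phi)^2}\le\gamma/M$. On the event in question, $\sqrt{r_G}\le2\phi$ and $\sqrt{r_G}\le\sqrt{r_{G/\ell}/\kappa}$. For fixed $\ell$, its probability is therefore at most
\[
\frac2{\sqrt\kappa}\big\langle\phi\sqrt{r_{G/\ell}}\big\rangle
=\frac2{\sqrt\kappa}\big\langle(\Pi_{G/\ell}\phi)\sqrt{r_{G/\ell}}\big\rangle
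\le\frac2{\sqrt\kappa}\big\langle(\Pi_{G/\ell}\phi)^2\big\rangle^{1/2}.
\]
Now average over $\ell$.
\end{IEEEproof}

\subsection{Many primes from a short seed}

Let $K$ be the least power of two with $K\ge(C_0\eta^{-1}\log n)^2$, where $C_0$ is a large absolute constant. Put $Q=K^{26}$, $M=K^{23}$ and $b=\log_2M$. By Chebyshev's estimate, some subinterval of $[Q,2Q]$ of length $Q/K$ contains $KM$ primes. The ratio of any two of them is at most $1+1/K$. Divide them into disjoint sets $\mathcal{P}_1,\dots,\mathcal{P}_K$, each indexed by $\{0,1\}^b$.

We use a weak design \cite{RRV}, namely sets $D_1,\dots,D_K\subseteq\{1,\dots,2b^2\}$ of size $b$ with
\begin{equation}\label{Des}
\sum_{i'<i}2^{|D_i\cap D_{i'}|}\le2(i-1).
\end{equation}
To construct it, split the ground set into $b$ blocks of size $2b$, and let each $D_i$ take one element from every block. For a random such $D_i$, each term in (\ref{Des}) has mean $(1+\frac1{2b})^b<2$. So the sets can be chosen one after another.

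A \emph{draw} takes $2b^2$ uniform bits and lets $\ell_i\in\mathcal{P}_i$ be the prime indexed by the bits in $D_i$. Let $\Lambda_i$ be the product of all the primes that can occur among $\ell_1,\dots,\ell_{i-1}$ when the bits outside $D_i$ are held fixed. Then $\Lambda_i$ is independent of $\ell_i$, coprime to $\ell_i$, and divisible by $\ell_1\cdots\ell_{i-1}$. By (\ref{Des}),
\begin{equation}\label{Lam}
\Lambda_i\le(2Q)^{2(i-1)}\le Q^{3(i-1)} .
\end{equation}

\subsection{One round}

Let $1\le d\le d_0:=\lceil\log_2n\rceil$ and $1\le f\le u$. A \emph{round of length $d$} multiplies $f$ by the first $d$ primes of a draw, giving $g$. It then divides $g$ by the first $d$ primes of a new draw, giving $f'$. We claim that outside an event of probability at most $6d/K$,
\begin{equation}\label{Round}
r_f\le Q^{4d}\quad\Longrightarrow\quad r_{f'}\le Q^{7d/2}.
\end{equation}

For the first draw, put $f^{(i)}=f\ell_1\cdots\ell_i$ and, for a given $i\le d$, $F=f\Lambda_i$. By Markov's inequality, each of the following fails with probability at most $1/K$:
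\[
\frac{r_{f^{(i)}}}{r_{f^{(i-1)}}}\le K\frac{r_{F\ell_i}}{r_F},\qquad
r_F\ge\frac{r_f}K,\qquad
\frac{r_{F\ell_i}}{r_F}\le2KQ\Big(\frac F{u\,r_F}+\frac{\log_2n}M\Big).
\]
The first follows from (\ref{F2}) with base rate $f^{(i-1)}$ and the coprime integers $\ell_i$ and $F/f^{(i-1)}$. The second follows from (\ref{F1}). The third follows from part 1 of Lemma~\ref{Prime}, conditionally on $F$.

Suppose that all three hold for every $i\le d$. If $r_f\ge Q^{3d}$, then (\ref{Lam}) gives $F/(ur_F)\le K/Q^3\le1/M$. Each step then multiplies the profile by at most $2K^2Q(1+\log_2n)/M\le K^6$. If $r_f<Q^{3d}$, then $r_g\le(2Q)^dQ^{3d}$ by (\ref{F1}). In both cases, $r_f\le Q^{4d}$ implies
\begin{equation}\label{Up}
r_g\le K^{6d}Q^{4d}.
\end{equation}

For the second draw, put $g^{(i)}=g/(\ell_1\cdots\ell_i)$ and $G=g/\Lambda_i$. Each of the following fails with probability at most $1/K$:
\[
\frac{r_{g^{(i)}}}{r_{g^{(i-1)}}}\le K\frac{r_{G/\ell_i}}{r_G},\qquad
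r_{g^{(i)}}\le Kr_{g^{(i-1)}},\qquad
\Big(r_G<4M\ \text{ or }\ \frac{r_{G/\ell_i}}{r_G}<\frac{K^6}Q\Big).
\]
The first follows from (\ref{F2}) with base rate $G/\ell_i$ and the coprime integers $\ell_i$ and $g^{(i-1)}/G$. The second follows from (\ref{F1}). The third is part 3 of Lemma~\ref{Prime} with $\kappa=K^3/M$, conditionally on $G$. Here $G\le n(2Q)^{d_0}$, so that $\gamma\le C\log n\log K\le K/4$.

Suppose again that all three hold for every $i\le d$. If $r_{g^{(i-1)}}\ge Q^{3d}$, then $r_G\ge Q^3\ge4M$ by (\ref{F1}) and (\ref{Lam}). Thus in all cases
\[
r_{g^{(i)}}\le\max\big\{(K^7/Q)\,r_{g^{(i-1)}},\ KQ^{3d}\big\}.
\]
Iterating from (\ref{Up}) gives $r_{f'}\le K^{13d}Q^{3d}=Q^{7d/2}$, which proves (\ref{Round}).

\subsection{The list of rates}

Start with $f=u/2$ and $d=d_0$. Each unit interval contains at most one point of a class modulo $f$, so $r_f\le f\le Q^{4d_0}$. While $d>16$, perform a round of length $d$ with fresh bits, and replace $d$ by $\lceil7d/8\rceil\le15d/16$. There are at most $C\log K$ rounds, and their lengths add up to at most $16d_0$. As $(1+1/K)^{16d_0}\le2$, the rate lies in $[u/4,u]$ after every round. By (\ref{Round}), the resulting rate $f$ satisfies
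\[
\Pr\{r_f>Y\}\le96d_0/K\le\eta/4,\qquad Y=Q^{64}.
\]

Finally, output $f/\ell$, where $\ell$ is uniform on the first $M'=K^2Y$ primes. Let $\psi=\min\{r_f,Y\}$. Since $r_{f/\ell}=\Pi_{f/\ell}r_f$,
\[
\mean{|r_{f/\ell}-1|}\le2\mean{r_f-\psi}+\big\langle|\Pi_{f/\ell}\psi-\mean\psi|\big\rangle .
\]
The first term has expectation at most $2\Pr\{r_f>Y\}\le\eta/2$. The function $\psi/\sqrt Y$ satisfies the hypotheses of part 2 of Lemma~\ref{Prime}, with $G=f$ and with $M'$ in place of $M$, and here $\gamma\le K$. So the second term has expectation at most $\sqrt{YK/M'}=K^{-1/2}\le\eta/2$.

The number $q$ of seeds depends only on $n$ and $\eta$, and $1/\eta\le M'\le q\le M'2^{Cb^2\log K}\le\Gamma$. Every output is rational and at least $u/(4M'^2)\ge u/\Gamma$. The list does not depend on $V$. This completes the proof.

\end{document}
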